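\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
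\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparsifying Suprema of Low-Degree Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that dimension-free sparsification of suprema, which De, Nadimpalli, O'Donnell and Servedio proved for linear forms in Gaussian variables, holds in every degree, both over Gaussian space and over the Boolean cube. Let $T$ be any family of degree-$d$ polynomials in $n$ variables with $\E\sup_{p\in T}|p-\E p|\le1$. Then $\sup_{p\in T}p$ is $\eps$-close in $L^1$ to the maximum of $O_{d,\eps}(1)$ polynomials \emph{of degree at most $d$}.

This follows from a junta theorem for polynomials with values in an arbitrary normed space. Every convex Lipschitz function of such a polynomial is $\eps$-close to a convex Lipschitz function of $\exp(\widetilde O_d(1/\eps))$ scalar polynomials of no larger degree, and the exponent is optimal up to logarithmic factors. Two consequences are:
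\begin{itemize}
\item \textbf{Dimension reduction for norms of polynomials.} The norm of any vector-valued degree-$d$ polynomial is close to the norm of one that takes values in a space of dimension $O_{d,\eps}(1)$.
\item \textbf{Sparsification of polynomial inequalities.} For most thresholds $\theta$, the set $\{x:p(x)\le\theta\text{ for all }p\in T\}$ is close to a set defined by $O_{d,\eps}(1)$ inequalities of degree $d$. Already for $d=2$, some thresholds must be excluded.
\end{itemize}
\end{abstract}

\section{Introduction}

On a random input, the maximum of a huge number of simple functions often behaves like the maximum of a few. Over the Boolean cube this is the content of DNF sparsification: a disjunction of arbitrarily many terms of bounded width is close to a disjunction of boundedly many \cite{GMR13,LWZ21}. Seeking a Gaussian counterpart, De, Nadimpalli, O'Donnell and Servedio \cite{DNOS24} proved that the supremum of any bounded family of linear forms in Gaussian variables is close to the maximum of boundedly many affine functions.

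Both results concern maxima of low-degree polynomials, but each uses the special form of its polynomials. This paper shows that low degree by itself is enough.

\paragraph{Background: Polynomial Processes.}
Throughout the introduction, $x$ is either a standard Gaussian vector in $\R^n$ or a uniform point of $\{\pm1\}^n$. A family $T$ of real polynomials of degree at most $d$ defines a random process $\{p(x)\}_{p\in T}$, called a Gaussian or Rademacher \emph{chaos process}. Its natural scale is the \emph{width}
\[
w(T):=\E\sup_{p\in T}|p(x)-\E p|.
\]
Suprema of such processes include the operator norm of a matrix with polynomial entries, the restricted isometry constants of a random matrix, and the indicator of a width-$d$ DNF.

For Gaussian $x$ and $d=1$, it is shown in \cite{DNOS24} that $\exp\exp(O(1/\eps))$ affine functions give $L^1$ error $\eps\,w(T)$. Nadimpalli \cite{Nad26} reduced this to $\exp(O(1/\eps^2))$. Both proofs divide $T$ into clusters and replace each cluster by one of its members plus a constant. For $d=2$ there is in general no approximator of this form whose size is independent of $n$ (Example~\ref{ex:shifts}).

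\paragraph{This Work: Sparsification in Every Degree.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $T$ be a family of polynomials of degree at most $d$ with $w(T)<\infty$ and $\sup_{p\in T}\E p<\infty$, and let $\eps\in(0,1/2)$. There are polynomials $g_1,\dots,g_M$ of degree at most $d$, where
\[
M\le\exp\exp\big(O_d(\eps^{-1}\log^2(1/\eps))\big),
\]
such that
\[
\E\Big|\sup_{p\in T}p(x)-\max_{i\le M}g_i(x)\Big|\le\eps\,w(T).
\]
\end{theorem}

It is essential that the degree does not increase. A single polynomial of degree $\widetilde O_d(1/\eps)$ approximates the supremum, by a short noise-stability argument, but it has $n^{\widetilde O_d(1/\eps)}$ coefficients. The approximator in Theorem~\ref{thm:main} is an object of the same kind as the original and has $O_{d,\eps}(n^d)$ coefficients.

Theorem~\ref{thm:main} is derived from a structure theorem whose bound is nearly optimal.

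\begin{theorem}[Junta theorem for vector-valued polynomials]\label{thm:junta}
Let $P$ be a polynomial of degree at most $d$ with values in a normed space $X$, and put $w:=\E\|P(x)-\E P\|$. Let $\Phi:X\to\R$ be convex and $1$-Lipschitz, and let $\eps\in(0,1/2)$. There are orthonormal real polynomials $q_1,\dots,q_k$ of degree at most $d$, where
\[
k\le\exp\big(O_d(\eps^{-1}\log^2(1/\eps))\big),
\]
and a convex $O_d(w)$-Lipschitz function $\Psi$ on Euclidean $\R^k$, such that
\[
\E\big|\Phi(P(x))-\Psi(q_1(x),\dots,q_k(x))\big|\le\eps w.
\]
Moreover, $\Psi$ is an average of functions $\Phi\circ L_i$, where each $L_i:\R^k\to X$ is affine.
\end{theorem}

We show in Section~\ref{sec:lower} that $k\ge\exp(\Omega(1/\eps))$ is necessary for every fixed $d$.

\subsection{Applications}

\subsubsection{Norms of Polynomials}

\begin{corollary}\label{cor:norm}
Let $P$ be a polynomial of degree at most $d$ with values in any normed space. There is a polynomial $R$ of degree at most $d$, with values in a normed space of dimension $\exp(O_d(\eps^{-1}\log^2(1/\eps)))$, such that
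\[
\E\big|\,\|P(x)\|-\|R(x)\|\,\big|\le\eps\,\E\|P(x)\|.
\]
\end{corollary}

For example, the operator norm of a matrix of any size whose entries are degree-$d$ polynomials is approximately determined by boundedly many scalar statistics of degree $d$.

\subsubsection{Systems of Polynomial Inequalities}

\begin{corollary}\label{cor:sets}
Let $T$ be as in Theorem~\ref{thm:main}, and let $K_\theta:=\{x:p(x)\le\theta\text{ for all }p\in T\}$. For every $\theta\in\R$ outside a set of Lebesgue measure at most $\eps\,w(T)$, there is an intersection $L$ of $\exp\exp(\widetilde O_d(1/\eps^2))$ degree-$d$ polynomial threshold functions with $\Pr[x\in K_\theta\triangle L]\le\eps$.
\end{corollary}

For Gaussian halfspaces at bounded distance from the origin, no thresholds need to be excluded \cite[Theorem~3]{DNOS24}. The analogous statement for quadrics is false (Example~\ref{ex:quadrics}).

\subsection{Techniques}

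The function $\Phi(P)$ is noise stable, so it is close to a scalar polynomial $r$ of degree $D=\widetilde O(1/\eps)$. In the linear Gaussian case one can rotate space so that the directions with noticeable influence on $r$ become coordinates, and then average out the remaining coordinates. In higher degree, $r$ may depend on a polynomial such as $h=n^{-1/2}\sum_{i}x_{2i-1}x_{2i}$. This polynomial behaves like a Gaussian coordinate, but no rotation of space turns it into one.

\paragraph{Rotating a Polynomial into a Coordinate.}
We adjoin a new Gaussian variable $a$, assign it the same degree as $h$, and rotate $h$ towards $a$. The rotation acts on polynomials, not on points. It is $e^{\theta\cB}$, where
\[
\cB=a\diamond\partial_h-h\diamond\partial_a,
\]
$\diamond$ is the Wick product, and $\partial_h$ is the differential operator with symbol $h$. This map is orthogonal and preserves degree \emph{exactly}. We show that if $h$ is regular, meaning roughly that it does not correlate with products of polynomials of lower degree, then the map also \emph{approximately} preserves the law of every vector-valued polynomial of bounded degree. The error does not depend on the normed space.

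An energy argument shows that after $D^{O_d(D)}$ steps, every degree-$d$ derivative of $r$ that involves one of the remaining original variables is tiny. Those variables can then be averaged out. Undoing the rotations turns the few surviving coordinates into polynomials of degree at most $d$.

\paragraph{The Contraction Lemma.}
Both the rotations and the final averaging rest on one estimate, Lemma~\ref{lem:contraction}. It says that in the product of a regular scalar polynomial and a vector-valued polynomial, all partial contractions are negligible, in any norm. We prove it by decoupling, which reduces it to a Sudakov-type covering bound for Gaussian chaos of arbitrary order (Proposition~\ref{prop:sudakov}).

\paragraph{The Boolean Cube.}
The cube has no chain rule, and the Gaussian covering bound fails on it. We restore the chain rule by spreading an $\eps$ fraction of the mass of each bit over $[-1,1]$, which costs little because $\Phi$ is convex. We get around the second problem by hashing the variables into a bounded number of buckets, after which Gaussian and Rademacher averages differ only by logarithmic factors.

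\subsection{Discussion}

Up to the factor $\log^2(1/\eps)$, Theorem~\ref{thm:main} gives in every degree the bound that \cite{DNOS24} obtained in degree one. For Gaussian linear forms the number of terms in \cite{Nad26} is exponentially smaller. Our lower bound on $M$ is singly exponential, and we do not know whether a second exponential is needed when $d\ge2$. The number of \emph{statistics} in Theorem~\ref{thm:junta} is determined up to logarithms in the exponent. We have not tried to optimize the dependence on $d$. In particular, for DNF formulas the bounds of \cite{LWZ21} are far stronger, and their approximator is again a DNF.

\subsection{Related Work}

\paragraph{Sparsification and Junta Theorems.}
The closest results are \cite{DNOS24,Nad26}. We know of no earlier dimension-free sparsification theorem for general families of degree $d\ge2$. On the cube, approximation by functions of few \emph{coordinates} is known for Boolean functions of low total influence \cite{Fri98}, bounded low-degree polynomials \cite{DFKO07}, and XOS and self-bounding functions \cite{FV16}. That conclusion is impossible here, as the single polynomial $h$ above shows. Our noise-stability step is similar to the argument of \cite{FKV17} for self-bounding functions.

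\paragraph{Regularity for Polynomials.}
Kane \cite{Kan17} and De and Servedio \cite{DS14} decompose one scalar Gaussian polynomial, or boundedly many, into well-behaved inner polynomials. Our notion of regularity is essentially the eigenregularity of \cite{DS14}, and our use of integration by parts comes from the Malliavin--Stein method \cite{NP12}. What is new here is a change of variables that preserves degree and handles unboundedly many polynomials at once.

\paragraph{Minoration for Chaos.}
Talagrand \cite{Tal92} proved a Sudakov-type minoration for Gaussian chaos of order two. For recent work on the operator-norm version in order two, see Bednorz, Martynek and Meller \cite{BMM26}. Proposition~\ref{prop:sudakov} follows Talagrand's plan of covering first in operator norm and then in Hilbert--Schmidt norm. It gives a cruder bound, valid in every order.

\section{Preliminaries}

We fix $d\ge1$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. It suffices to prove our upper bounds with error $C\eps$ and for $\eps\le c$. Set
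\[
D:=\lceil\eps^{-1}\ln(1/\eps)\rceil,
\]
so $D$ exceeds $1/\eps$ and any given constant. A polynomial takes values in a finite-dimensional subspace, so we take all normed spaces to be finite-dimensional. We write $\|Q\|_p=(\E\|Q\|^p)^{1/p}$, and $|\cdot|$ for the Euclidean norm of a real vector or tensor. Functions on the cube are identified with their multilinear extensions.

\subsection{Gaussians and Smoothed Bits}

Let $u$ equal $1$ with probability $1-\eps$ and be uniform on $[0,1]$ otherwise. A \emph{smoothed bit}, or simply a \emph{bit}, is $z=xu/\|u\|_2$, where $x$ is an independent uniform sign. Its law has two atoms, with a constant density of at least $\eps/4$ between them. For $t$ strictly between the atoms, let $\kappa(t)$ be $\E[z1_{z>t}]$ divided by this density, and let $\kappa=0$ at the atoms. Then $0\le\kappa\le2/\eps$, and Fubini's theorem gives
\begin{equation}\label{eq:stein}
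\E[z\phi(z)]=\E[\kappa(z)\phi'(z)]
\end{equation}
for smooth $\phi$. In particular $\E\kappa(z)=1$. A standard Gaussian satisfies \eqref{eq:stein} with $\kappa\equiv1$.

A \emph{system} is a finite family $z=(z_l)$ of independent coordinates, each a standard Gaussian or a bit. We put $\kappa_l=\kappa(z_l)$ and $\zeta_l=z_l^2$ for bits, and $\kappa_l=\zeta_l=1$ for Gaussians. A multi-index $\alpha$ is \emph{admissible} if $\alpha_l\le1$ for every bit $l$. For such $\alpha$ let $H_\alpha=\prod_l\mathrm{He}_{\alpha_l}(z_l)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. These functions are orthogonal, and $\|H_\alpha\|_2^2=\alpha!$. A \emph{polynomial} on the system is a linear combination of admissible $H_\alpha$. Its homogeneous parts are obtained by grouping terms according to $|\alpha|=\sum_l\alpha_l$.

For a bit, let $\cE=\mathrm{span}\{1,z,z^2,\kappa(z)\}$.

\begin{fact}[Hypercontractivity]\label{fact:hyper}
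Let $G$ be a linear combination of products, over distinct coordinates, of Hermite polynomials in Gaussians and mean-zero elements of $\cE$ in bits. Count each factor of the second kind as having degree one, and suppose every product has degree at most $j$. Then $\|G\|_p\le(Dp)^j\|G\|_2$ for all $p\ge2$.
\end{fact}

\begin{proof}
Each $\xi\in\cE$ is a quadratic between the atoms, so $\|\xi\|_\infty\le3\eps^{-1/2}\|\xi\|_2$. If $\E\xi=0$, then $\xi$ is dominated in the convex order by $\|\xi\|_\infty$ times a uniform sign. The two-point inequality now gives $\|t+\rho\xi\|_p\le\|t+\xi\|_2$ for all $t\in\R$, with $\rho=\sqrt{\eps/9p}$. This tensorizes with Gaussian hypercontractivity \cite[Section~3]{MOO10}.
\end{proof}

\subsection{Wick Products}

Define $H_\alpha\diamond H_\beta$ to be $H_{\alpha+\beta}$ if $\alpha+\beta$ is admissible and $0$ otherwise, and extend bilinearly. For a real polynomial $g=\sum g_\alpha H_\alpha$, put $\partial_g:=\sum g_\alpha\partial^\alpha$. For real polynomials $g,v,r$ with $\deg r\le D$,
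\begin{equation}\label{eq:adjoint}
\ip{\partial_gr}{v}=\ip{r}{g\diamond v}=\ip{\partial_vr}{g},
\qquad
\|\partial_gr\|_2\le2^{D/2}\|g\|_2\|r\|_2 .
\end{equation}
The identities are checked on basis elements. The inequality follows from Cauchy--Schwarz and $\sum_{\alpha\le\gamma}\binom{\gamma}{\alpha}=2^{|\gamma|}$.

For a set $F$ of coordinates, put $|\alpha|_F=\sum_{l\in F}\alpha_l$ and $\cD_F(h,G):=\sum_{l\in F}\kappa_l\,\partial_lh\,\partial_lG$. If $G$ is smooth and its gradient has polynomial growth, then \eqref{eq:stein} gives
\begin{equation}\label{eq:ibp}
\E\,\cD_F(H_\alpha,G)=|\alpha|_F\,\E[H_\alpha G].
\end{equation}
For a real polynomial $h$ and a vector-valued polynomial $Q$ we have the product formulas
\begin{equation}\label{eq:product}
hQ=\sum_\alpha\frac{\zeta^\alpha}{\alpha!}\,(\partial^\alpha h\diamond\partial^\alpha Q),
\qquad
\cD_F(h,Q)=\sum_\alpha\frac{\beta_\alpha}{\alpha!}\,(\partial^\alpha h\diamond\partial^\alpha Q),
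\end{equation}
where $\beta_\alpha:=\sum_{l\in F}\alpha_l\kappa_l\zeta^{\alpha-e_l}$. The first formula can be checked one coordinate at a time. For a Gaussian it is the Hermite product formula, and for a bit it reads $hQ=h\diamond Q+z^2h'Q'$. The second follows from the first. Note that $\E\zeta^\alpha=1$ and $\E\beta_\alpha=|\alpha|_F$.

\subsection{Vector-Valued Polynomials and Tensors}

For an $X$-valued tensor $A$ of order $i$ and a real tensor $\Gamma$ of the same shape, $A[\Gamma]\in X$ is their full contraction. We abbreviate $A[v^1\otimes\dots\otimes v^i]$ to $A[v^1,\dots,v^i]$, and put $\rad(A):=\E\|A[\sigma^1,\dots,\sigma^i]\|$ for independent uniform sign vectors $\sigma^1,\dots,\sigma^i$. The noise operator $U_\lambda$ multiplies the homogeneous part of degree $k$ by $\lambda^k$.

\begin{fact}\label{fact:vector}
Let $Q$ be an $X$-valued polynomial of degree at most $m$, where $m\ge1$, on a system or on the cube. With $K=(2m)^{Cm}$:
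\begin{enumerate}
\item[(a)] every homogeneous part of $Q$ has $L^1$ norm at most $K\|Q\|_1$;
\item[(b)] $\|Q\|_2\le K\|Q\|_1$;
\item[(c)] $\E\,\rad(\nabla^iQ(z))\le K\|Q\|_1$ for $1\le i\le d$. In particular $\|\partial_lQ\|_1\le K\|Q\|_1$ for every $l$.
\end{enumerate}
\end{fact}

These are standard projection, moment and decoupling inequalities \cite{KW92,dlPG99}. We recall why they hold for mixed systems. For $\lambda\in[0,1]$ the operator $U_\lambda$ is a conditional expectation, so interpolating in $\lambda$ gives (a). The same argument applies to the degree in any subset of the coordinates. A bit lies between $\sigma/2$ and $2\sigma$ in the convex order, where $\sigma$ is a sign, so (b) follows from (a) and the Kahane--Khintchine inequality for Gaussian and Rademacher chaos. For (c), take independent copies $z,y^1,\dots,y^i$ and $\lambda=1/(i+1)$. Form a further copy $z^*$ by taking each bit from one of them at random, and each Gaussian as $\lambda$ times their sum plus independent noise. The part of $\E[Q(z^*)\mid z,y]$ of degree one in each $y^k$ is $\nabla^i(U_\lambda Q)(z)[y^1,\dots,y^i]$. Apply this to $U_\lambda^{-1}Q$, use (a), and replace each $y^k$ by signs.

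For a real tensor $A$ of order $i$ and $I\subseteq[i]$, the \emph{flattening} $A_I$ is the matrix whose columns are indexed by the modes in $I$ and whose rows are indexed by the other modes.

\begin{fact}\label{fact:variance}
Let $E_1,\dots,E_i$ be independent mean-zero random matrices with $\E\ip{E_l}{W}^2\le v_l|W|^2$ for all $W$. For real tensors $A,A'$ of order $i$,
\[
\Var\Big\langle A,\bigotimes_{l}(\mathrm{Id}+E_l)A'\Big\rangle\le\sum_{I\ne\emptyset}|A_I^{\top}A'_I|^2\prod_{l\in I}v_l.
\]
\end{fact}

\begin{proof}
Expand the inner product as $\sum_I\ip{A_I^\top A'_I}{\bigotimes_{l\in I}E_l}$. The terms are orthogonal, and the covariance operator of $\bigotimes_{l\in I}E_l$ has norm at most $\prod_{l\in I}v_l$.
\end{proof}

\section{A Contraction Lemma for Arbitrary Norms}

The goal of this section is Lemma~\ref{lem:contraction}. We begin with a covering bound.

\subsection{Sudakov Minoration in Every Order}

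\begin{proposition}\label{prop:sudakov}
Let $\cT$ be a set of real tensors of order $i\le d$ with $\E\sup_{A\in\cT}|A[g^1,\dots,g^i]|\le1$, where the $g^l$ are independent standard Gaussian vectors. Then $|A|\le C$ for all $A\in\cT$, and for $0<\eta\le1$ the set $\cT$ has a Euclidean $\eta$-net of size at most $\exp((2/\eta)^C)$.
\end{proposition}

\begin{proof}
The bound $|A|\le C$ is Fact~\ref{fact:vector}(b). For the net we induct on $i$; the case $i=1$ is Sudakov's inequality. Let $i\ge2$ and $\tau=c\eta^{2i-1}$.

\emph{Covering in operator norm.} For $\emptyset\ne I\subsetneq[i]$, let $\cT_I=\{A_Iu:A\in\cT,\ |u|\le1\}$, a set of tensors of lower order. If $g'$ is the tensor product of the $g^l$ with $l\notin I$, then
\[
\sup_{|u|\le1}|\ip{A_Iu}{g'}|=|A_I^\top g'|\le C\,\E\big[\,|A[g^1,\dots,g^i]|\;\big|\;(g^l)_{l\notin I}\big].
\]
So the induction hypothesis applies to $\cT_I/C$. Up to an error of operator norm $\tau$, the matrix $A_I$ is a sum of at most $C/\tau^2$ singular terms $s^{-1}(sv)(su)^\top$ with $\tau<s\le C$. Here $sv\in\cT_I$ and $su\in\cT_{[i]\setminus I}$. Round $sv$, $su$ and $s^{-1}$ to nets of precision $c\tau^3$. This changes the sum by at most $\tau$, and the number of possible outcomes is at most $\exp((2/\tau)^C)$. Doing this for all $I$ partitions $\cT$ into $\exp((2/\tau)^C)$ classes such that every difference $A$ of two tensors in one class has $\|A_I\|_{\mathrm{op}}\le4\tau$ for all $\emptyset\ne I\subsetneq[i]$.

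\emph{Covering one class.} Suppose a class contains $N=\lceil\exp(C_0/\eta^2)\rceil$ tensors at pairwise distance at least $\eta$. For a difference $A$ of two of them, let $Z=|A[\,\cdot\,,g^2,\dots,g^i]|^2$. Then $\E Z=|A|^2$. Fact~\ref{fact:variance}, with $E_1=0$ and $E_l=g^l(g^l)^\top-\mathrm{Id}$ for $l\ge2$, gives $\Var Z\le C\tau^2|A|^2$. Since $Z$ has degree $2i-2$, Gaussian hypercontractivity with $p=2\ln N$ gives
\[
\Pr[Z\le\eta^2/4]\le(Cp^{i-1}\tau/\eta)^p\le N^{-2},
\]
provided $c$ is small in terms of $C_0$. So with probability at least $1/2$, the $N$ vectors obtained by contracting with $g^2,\dots,g^i$ are $\eta/2$-separated. Sudakov's inequality in $g^1$ now gives $\eta\sqrt{\ln N}=O(1)$ with an absolute constant. This is false for large $C_0$. Hence each class has an $\eta$-net of size less than $N$.
\end{proof}

\subsection{Random Tensors with Small Covariance}

\begin{lemma}\label{lem:tensor}
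Let $1\le j\le D$, $0<\eta\le1$ and $\tau\le(\eta/D)^{C_*j}$, where $C_*=C_*(d)$ is large enough. Let $\Gamma$ be a random real tensor of order $i\le d$ with $\E|\Gamma|^2\le1$. Suppose that for all tensors $W$ and all $p\ge2$,
\[
\|\ip{\Gamma}{W}\|_2\le\tau|W|
\qquad\text{and}\qquad
\|\ip{\Gamma}{W}\|_p\le(Dp)^j\|\ip{\Gamma}{W}\|_2 .
\]
Then $\E\|A[\Gamma]\|\le\eta\,\rad(A)$ for every $X$-valued tensor $A$ of the same shape.
\end{lemma}

\begin{proof}
Put $\Lambda=D/\eta$. We may assume $\tau=\Lambda^{-C_*j}$ and $\rad(A)=1$. Let $N=\lceil\tau^{-2}\rceil$. Let $S_1,\dots,S_i$ be independent CountSketch matrices \cite{CCF02} with $N$ rows, so that all columns are independent and uniform in $\{\pm e_1,\dots,\pm e_N\}$. Put $S=S_1\otimes\dots\otimes S_i$. Since $\E S^\top S=\mathrm{Id}$,
\begin{equation}\label{eq:unbiased}
A[\Gamma]=\E_S\,(SA)[S\Gamma]
\qquad\text{and}\qquad
\E|S\Gamma|^2\le1.
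\end{equation}

We need two estimates on the sketch. First let $w_S=\E_g\|(SA)[g^1,\dots,g^i]\|$. The entries of $S_l^\top g^l$ carry independent signs and are bounded by $\|g^l\|_\infty$. The contraction principle in each mode, together with Fact~\ref{fact:vector}(b), gives $\E w_S^2\le C(\ln N)^d$.

Second, let $\tau_S=\sup_{|W|\le1}(\E_\Gamma\ip{S\Gamma}{W}^2)^{1/2}$, and let $\Gamma'$ be an independent copy of $\Gamma$. The matrices $S_l^\top S_l-\mathrm{Id}$ satisfy the hypothesis of Fact~\ref{fact:variance} with $v_l=2/N$. Bounding the operator norm of the second-moment matrix by its Hilbert--Schmidt norm gives
\[
\E\tau_S^4\le\E\ip{S\Gamma}{S\Gamma'}^2\le\E\ip{\Gamma}{\Gamma'}^2+C/N\le C\tau^2.
\]

Now fix $S$, and put $\delta=\Lambda^{-\sqrt{C_*}}$ and $p=(2/\delta)^C$. By Proposition~\ref{prop:sudakov}, the set $\{\varphi\circ SA:\|\varphi\|_{X^*}\le1\}$ has a $\delta w_S$-net of at most $e^p$ tensors, each of norm at most $Cw_S$. Bounding the maximum over the net by $p$-th moments,
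\[
\E_\Gamma\|(SA)[S\Gamma]\|\le\delta w_S\,\E_\Gamma|S\Gamma|+C(Dp)^jw_S\tau_S.
\]
Average over $S$, using \eqref{eq:unbiased} and Cauchy--Schwarz, to get
\[
\E\|A[\Gamma]\|\le C(\ln N)^{d/2}\big(\delta+(Dp)^j\sqrt\tau\big).
\]
Here $\ln N\le3C_*\Lambda^2$ and $(Dp)^j\sqrt\tau\le\Lambda^{j(C\sqrt{C_*}-C_*/2)}$, and no constant $C$ depends on $C_*$. For large $C_*$ the right-hand side is therefore at most $1/\Lambda\le\eta$.
\end{proof}

\subsection{Partial Contractions Are Negligible}

A \emph{multiplier} for $\alpha$ is a function $c_\alpha$ with $|c_\alpha|\le D^2$ that lies in the tensor product of the spaces $\cE$ over the bits $l$ with $\alpha_l=1$. For $|\alpha|\le d$, the coefficients in \eqref{eq:product} are multipliers, and they remain multipliers after their means are subtracted.

\begin{lemma}[Contraction lemma]\label{lem:contraction}
Let $1\le j\le D$, $1\le m\le D+1$, $0<\eta\le1$ and $\tau\le(\eta D^{-m})^{Cj}$, with $C$ large enough. Let $h$ be a real polynomial of degree at most $j$ with $\|h\|_2\le1$. Let $\cI$ be a set of admissible multi-indices with $1\le|\alpha|\le d$, and let $(c_\alpha)_{\alpha\in\cI}$ be multipliers. Assume one of the following:
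\begin{enumerate}
\item[(I)] $\|\partial_gh\|_2\le\tau\|g\|_2$ for all $g\in\mathrm{span}\{H_\alpha:\alpha\in\cI\}$;
\item[(II)] every $c_\alpha$ has mean zero, and $\|\partial_lh\|_2\le\tau$ for every bit $l$.
\end{enumerate}
Then every $X$-valued polynomial $Q$ of degree at most $m$ satisfies
\[
\Big\|\sum_{\alpha\in\cI}c_\alpha\,(\partial^\alpha h\diamond\partial^\alpha Q)\Big\|_1\le\eta\|Q\|_1.
\]
\end{lemma}

\begin{proof}
Let $z',z'',z'''$ be independent copies of the system, and put $\Gamma_\alpha=c_\alpha(z'')\,\partial^\alpha h(z')$. We claim that
\begin{equation}\label{eq:gamma}
\sum_{\alpha\in\cI}\E\Gamma_\alpha^2\le D^C
\qquad\text{and}\qquad
\E\Big(\sum_{\alpha\in\cI}W_\alpha\Gamma_\alpha\Big)^2\le D^C\tau^2|W|^2\quad\text{for all }W\in\R^{\cI}.
\end{equation}
The first bound holds because $\sum_{|\alpha|=i}\|\partial^\alpha v\|_2^2\le D^i\|v\|_2^2$ whenever $\deg v\le D$. Under (I), the second follows by fixing $z''$ and taking $g=\sum W_\alpha c_\alpha(z'')H_\alpha$. Under (II), the Efron--Stein inequality in $z''$ and Cauchy--Schwarz bound the left-hand side by
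\[
\sum_{\text{bits }l}\E\Big(\sum_{\alpha_l=1}W_\alpha\Gamma_\alpha\Big)^2
\le D^4\sum_{\text{bits }l}\Big(\sum_{\alpha_l=1}W_\alpha^2\Big)\Big(\sum_{\alpha_l=1}\|\partial^\alpha h\|_2^2\Big)
\le D^C\tau^2|W|^2.
\]

Now split the sum in the lemma into at most $D^C$ pieces. In each piece $|\alpha|=i$ is fixed, $h$ and $Q$ are replaced by their homogeneous parts of degrees $j'$ and $m'$, and each $c_\alpha$ is replaced by its Efron--Stein component of a fixed degree $k\le i$. By orthogonality, \eqref{eq:gamma} holds for each piece. Fix a piece, and write $h^\circ,Q^\circ,c^\circ_\alpha,\Gamma^\circ_\alpha$ for its ingredients.

Let $\lambda=1/(4D)$ and build a copy $z$ of the system as follows. Each bit $z_l$ independently equals $z_l'$, $z_l''$ or $z_l'''$ with probabilities $1-2\lambda$, $\lambda$, $\lambda$. Each Gaussian $z_l$ equals $(1-2\lambda)z_l'+\lambda z_l'''$ plus independent Gaussian noise. Then
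\begin{equation}\label{eq:decouple}
\E\big[\Gamma^\circ_\alpha\,\partial^\alpha Q^\circ(z''')\,\big|\,z\big]
=\lambda^{k+m'-i}(1-2\lambda)^{j'-i}\,c^\circ_\alpha(z)\,(\partial^\alpha h^\circ\diamond\partial^\alpha Q^\circ)(z).
\end{equation}
To check this, work one coordinate at a time. For a Gaussian,
\[
\E[\mathrm{He}_s(z_l')\mathrm{He}_t(z_l''')\mid z_l]=(1-2\lambda)^s\lambda^t\,\mathrm{He}_{s+t}(z_l).
\]
For a bit, a mean-zero function of one copy is multiplied by the probability of choosing that copy, and $\E[z_l'z_l'''\mid z_l]=0$. The bits on which $c_\alpha^\circ$ depends do not occur in $\partial^\alpha h^\circ$ or $\partial^\alpha Q^\circ$.

The scalar factor in \eqref{eq:decouple} is at least $\lambda^m/2$. View $\Gamma^\circ$ as a tensor of order $i$ supported on sorted tuples. By Jensen's inequality the piece has $L^1$ norm at most
\[
2\lambda^{-m}\,\E\big\|\nabla^iQ^\circ(z''')[\Gamma^\circ]\big\|.
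\]
Fix $z'''$. By \eqref{eq:gamma} and Fact~\ref{fact:hyper}, Lemma~\ref{lem:tensor} applies to $D^{-C}\Gamma^\circ$ with any $\eta'\le1$ such that $\tau\le(\eta'/D)^{C_*j}$. Together with Fact~\ref{fact:vector}(a) and (c), it bounds the piece by $D^{Cm}\eta'\|Q\|_1$. Taking $\eta'=\eta D^{-C'm}$ for a large constant $C'$ and summing over the pieces completes the proof.
\end{proof}

\section{Rotating Polynomials into Coordinates}

From now on each coordinate has a positive integer \emph{weight}, and $\wt(\alpha)$ is the degree of $\alpha$ counted with these weights. A set $F$ of coordinates is designated as \emph{free}. All bits and all free coordinates have weight one. We put
\[
\cH_{j,b}:=\mathrm{span}\{H_\alpha:\wt(\alpha)=j,\ |\alpha|_F=b\}.
\]

\subsection{One Rotation}

\begin{definition}
Let $1\le b\le j\le d$. A unit vector $h\in\cH_{j,b}$ is \emph{$\tau$-regular} if $\|\partial_lh\|_2\le\tau$ for every bit $l$, and $\|\partial_gh\|_2\le\tau\|g\|_2$ for all $g\in\mathrm{span}\{H_\alpha:0<\wt(\alpha)<j\}$.
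\end{definition}

Regularity is unaffected when further coordinates are adjoined to the system. Given such an $h$, let $a$ be a Gaussian coordinate of weight $j$ that is not free and does not occur in $h$. Define
\[
\cB Q:=a\diamond\partial_hQ-h\diamond\partial_aQ.
\]
This operator preserves the two gradings $\wt(\alpha)$ and $|\alpha|_F+b\,\alpha_a$. By \eqref{eq:adjoint}, on real polynomials of weight at most $D$ it is skew-adjoint and has norm at most $2^{D+1}$. It acts on vector-valued polynomials coordinatewise.

\begin{lemma}\label{lem:rotation}
Let $0<\eta\le1$, and let $h$ be $\tau$-regular with $\tau\le(\eta D^{-D})^C$. For every normed space $Y$, every $Y$-valued polynomial $Q$ of weight at most $D$, every $1$-Lipschitz $\psi:Y\to\R$ and every $|\theta|\le1$,
\[
\big|\E\psi(e^{\theta\cB}Q)-\E\psi(Q)\big|\le\eta\|Q\|_1.
\]
\end{lemma}

\begin{proof}
Put $\eta'=\eta D^{-C'D}$ for a large constant $C'$. We first show that every $Y$-valued $R$ of degree at most $D+1$ satisfies
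\begin{equation}\label{eq:like-coordinate}
\|hR-h\diamond R-\partial_hR\|_1\le2\eta'\|R\|_1,
\qquad
\|\cD_F(h,R)-b\,\partial_hR\|_1\le2\eta'\|R\|_1.
\end{equation}
Consider the expansions \eqref{eq:product}. The term $\alpha=0$ is $h\diamond R$ in the first and vanishes in the second. Terms with $\wt(\alpha)>j$ vanish. Terms with $0<\wt(\alpha)<j$ are covered by case (I) of Lemma~\ref{lem:contraction}. If $\wt(\alpha)=j$, then $\partial^\alpha h$ is the constant $\alpha!\,h_\alpha$, which is zero unless $|\alpha|_F=b$. Replacing $\zeta^\alpha$ and $\beta_\alpha$ by their means in these terms gives exactly $\partial_hR$ and $b\,\partial_hR$. The error in this replacement is covered by case (II). This proves \eqref{eq:like-coordinate}.

Now consider the first-order differential operator
\[
\cA G:=\frac ab\,\cD_F(h,G)-h\,\partial_aG.
\]
By \eqref{eq:stein} and \eqref{eq:ibp}, both terms have mean $\E[ahG]$. Hence $\E\cA G=0$. Since $a\diamond R=aR-\partial_aR$, we have
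\[
(\cA-\cB)Q=\Big[\tfrac1b\cD_F(h,aQ)-\partial_h(aQ)\Big]-\Big[h\,\partial_aQ-h\diamond\partial_aQ-\partial_h\partial_aQ\Big].
\]
By Fact~\ref{fact:vector}, both $\|aQ\|_1\le\|Q\|_2$ and $\|\partial_aQ\|_1$ are at most $D^{CD}\|Q\|_1$. So \eqref{eq:like-coordinate} gives $\|(\cA-\cB)Q\|_1\le\frac\eta2\|Q\|_1$ for every $Q$ of weight at most $D$.

By mollification we may take $\psi$ to be smooth. Let $Q_\theta=e^{\theta\cB}Q$. The chain rule gives $\E[\psi'(Q_\theta)\cA Q_\theta]=\E\,\cA(\psi(Q_\theta))=0$, so
\[
\Big|\frac{d}{d\theta}\E\psi(Q_\theta)\Big|=\big|\E[\psi'(Q_\theta)(\cB-\cA)Q_\theta]\big|\le\frac\eta2\|Q_\theta\|_1.
\]
Integrate this inequality. Taking $\psi$ to be the norm, Gronwall's inequality gives $\|Q_\theta\|_1\le2\|Q\|_1$ for $|\theta|\le1$. The lemma follows.
\end{proof}

\subsection{Iterating the Rotation}

\begin{proposition}\label{prop:drain}
Let $C_1=C_1(d)$ be any sufficiently large constant. Let $r$ be a real polynomial of degree at most $D$ with $\|r\|_2\le1$, on a system in which all weights are one. One can adjoin Gaussian coordinates with weights in $[d]$, choose a set $F$ of original coordinates, and find an invertible weight-preserving linear map $\cU$ on the polynomials of weight at most $D$, such that:
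\begin{enumerate}
\item[(i)] at most $D^{CD}$ coordinates, old or new, lie outside $F$;
\item[(ii)] $|\E\psi(\cU^{\pm1}Q)-\E\psi(Q)|\le\eps\|Q\|_1$ for all $Y,Q,\psi$ as in Lemma~\ref{lem:rotation};
\item[(iii)] $\|\partial_g\,\cU r\|_2\le D^{-C_1D}\|g\|_2$ whenever $g\in\cH_{j,b}$ and $1\le b\le j\le d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\tau_d=D^{-C_1D}$ and $\tau_{j-1}=\tau_j^{C_1}$ for $j=d,\dots,1$. Start with every coordinate free. Repeatedly perform a step of the smallest type $j\in\{0,\dots,d\}$ that is available, and stop when none is.
\begin{itemize}
\item \emph{Type $0$.} If some $l\in F$ has $\|\partial_lr\|_2>\tau_0$, remove $l$ from $F$.
\item \emph{Type $j\ge1$.} Suppose that for some $1\le b\le j$, the map $g\mapsto\partial_gr$ on $\cH_{j,b}$ has norm $s>\tau_j$. Let $h$ be a unit vector attaining this norm. Adjoin a Gaussian $a$ of weight $j$, and replace $r$ by $e^{\theta\cB}r$ with $\theta=\tau_j^2$.
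\end{itemize}
Let $\cU$ be the composition of the rotations, each regarded as acting on the final system. Property (iii) is part of the stopping condition.

\emph{Counting the steps.} The energy $\sum_{l\in F}\|\partial_lr\|_2^2$ is nonnegative and initially at most $D$. A step of type $0$ lowers it by at least $\tau_0^2$. In a step of type $j\ge1$ we have $\cB r=a\,\partial_hr$, and so
\[
\|e^{\theta\cB}r-r-\theta a\,\partial_hr\|_2\le2\cdot4^D\theta^2\le\tau_j^3/2.
\]
Thus the part of $e^{\theta\cB}r$ of degree one in $a$ has norm at least $\theta s-\tau_j^3/2\ge\tau_j^3/2$. The rotation is orthogonal and preserves the grading $|\alpha|_F+b\,\alpha_a$. It therefore conserves
\[
\sum_{l\in F}\|\partial_lr\|_2^2+b\,\|\partial_ar\|_2^2.
\]
The second term was zero before the step, so the energy drops by at least $\tau_j^6/4$. Hence there are at most $D\tau_0^{-2}$ steps of type $0$ and at most $4D\tau_j^{-6}$ steps of type $j\ge1$. This proves termination and (i).

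\emph{Regularity of $h$.} Consider a step of type $j\ge1$, and let $v=\partial_hr/s$. Then $h,v$ are a pair of unit singular vectors, so \eqref{eq:adjoint} gives $h=s^{-1}\Pi_{j,b}\,\partial_vr$, where $\Pi_{j,b}$ is the projection onto $\cH_{j,b}$. For $g\in\cH_{i,b'}$ it follows that $\partial_gh=s^{-1}\Pi_{j-i,b-b'}\,\partial_v\partial_gr$, and hence
\begin{equation}\label{eq:inherit}
\|\partial_gh\|_2\le2^{D/2}\tau_j^{-1}\|\partial_gr\|_2.
\end{equation}
Put $\tau'=2^{D/2}\tau_{j-1}/\tau_j$, and let $0<i<j$. If $b'\ge1$, then \eqref{eq:inherit} gives $\|\partial_gh\|_2\le\tau'\|g\|_2$, because no step of type $i$ is available. If $b'=0$, then $\partial_gh\in\cH_{j-i,b}$. For a unit vector $g'$ in that space, the previous case gives
\[
\ip{\partial_gh}{g'}=\ip{\partial_{g'}h}{g}\le\tau'\|g\|_2,
\]
so the same bound holds. When $j\ge2$ these bounds include $\|\partial_lh\|_2\le\tau'$ for every bit $l$. When $j=1$, the polynomial $h$ involves only free coordinates, and $\|\partial_lh\|_2\le\tau'$ follows from \eqref{eq:inherit} because no step of type $0$ is available. A general $g$ in the definition of regularity is a sum of at most $d^2$ orthogonal parts of the above kinds. So $h$ is $d\tau'$-regular, and $d\tau'\le\tau_j^{C_1-2}$.

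\emph{Total error.} For large $C_1$, Lemma~\ref{lem:rotation} applies to each step of type $j\ge1$ with $\eta=\tau_j^7$, using the free set at the time of that step. These values of $\eta$ sum to at most $4dD\tau_d\le\eps/2$. Each rotation, and its inverse, multiplies $L^1$ norms by at most $1+\eta$. So the total error is at most $(e^{\eps/2}-1)\|Q\|_1$, which proves (ii).
\end{proof}

\section{Sparsifying Polynomial Processes}

\subsection{Proof of Theorem~\ref{thm:junta}}

By translating and rescaling, assume $\E P=0$, $\Phi(0)=0$ and $w=\|P\|_1=1$. Put $f=\Phi(P)$. Then $\|f\|_2\le\|P\|_2\le C$.

\paragraph{Step 1: A Scalar Approximator of Degree $D$.}
Fact~\ref{fact:vector}(a) gives $\|P-U_{1-\delta}P\|_1\le C\delta$ for $\delta\in[0,1]$. By Jensen's inequality, pointwise,
\[
U_{1-\eps}f\ge\Phi(U_{1-\eps}P)\ge f-\|P-U_{1-\eps}P\|.
\]
Since $U_{1-\eps}f$ and $f$ have the same mean, $\|f-U_{1-\eps}f\|_1\le C\eps$. Let $r_*$ be the part of $U_{1-\eps}f$ of degree at most $D$. As $(1-\eps)^D\le\eps$, we have $\|f-r_*\|_1\le C\eps$ and $\|r_*\|_2\le C$.

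\paragraph{Step 2: Passing to a System.}
In the Gaussian case put $Q_0=P$ and $r_0=r_*$. In the Boolean case let $y_l=x_lu_l$, with independent copies $u_l$ of $u$, and put $Q_0=P(y)$ and $r_0=r_*(y)$. These are polynomials in the smoothed bits $y_l/\|u\|_2$. We claim that in both cases
\begin{equation}\label{eq:start}
\|Q_0\|_1\le1,\qquad\|r_0\|_2\le C,\qquad\|\Phi(Q_0)-r_0\|_1\le C\eps,\qquad\|f-\E_u\Phi(Q_0)\|_1\le C\eps.
\end{equation}
Only the Boolean case needs proof. The value of a multilinear polynomial at $y$ is its average over a randomized rounding of $y$, and the rounded point is uniform on the cube. So substituting $y$ for $x$ does not increase $L^p$ norms. For the same reason $\Phi(P(y))\le f(y)$, where $f$ is extended multilinearly from the cube. On the other hand,
\[
\E_u\Phi(P(y))\ge\Phi(U_{1-\eps/2}P(x))\ge f(x)-\|P(x)-U_{1-\eps/2}P(x)\|.
\]
Since $\E f(y)=\E f(x)$, these two inequalities show that both $\|\Phi(P(y))-f(y)\|_1$ and $\|\E_u\Phi(P(y))-f(x)\|_1$ are at most $C\eps$. This gives \eqref{eq:start}.

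\paragraph{Step 3: Rotating.}
Apply Proposition~\ref{prop:drain} to $r_0/C$. Put $r=\cU r_0$, $Q=\cU Q_0$ and $G=\Phi(Q)$. Then $Q$ has weight at most $d$. Property (ii) gives $\|Q\|_1\le2$, so $\|G\|_2\le C$. Applying (ii) to the pair $(Q_0,r_0)$ and the function $\psi(v,t)=|\Phi(v)-t|$ gives
\[
\|G-r\|_1\le C\eps.
\]

\paragraph{Step 4: Averaging Out the Free Coordinates.}
Let a bar denote expectation over the coordinates in $F$. We show that
\begin{equation}\label{eq:average}
\|G-\bar G\|_1\le C\eps.
\end{equation}
Let $\chi=\tanh((G-\bar G)/\eps)$. Since $|t|\le\eps+t\tanh(t/\eps)$ and $|\chi|\le1$,
\[
\|G-\bar G\|_1\le\eps+2\|G-r\|_1+\E[(r-\bar r)\chi].
\]
Write $r=\sum r_\alpha H_\alpha$ and put $\tilde r=\sum_{|\alpha|_F\ge1}r_\alpha H_\alpha/|\alpha|_F$. By \eqref{eq:ibp} and the chain rule, after mollifying $\Phi$ if necessary,
\[
\E[(r-\bar r)\chi]=\E\,\cD_F(\tilde r,\chi)\le\eps^{-1}\|\cD_F(\tilde r,Q)\|_1.
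\]
In the expansion \eqref{eq:product} of $\cD_F(\tilde r,Q)$, a term vanishes unless $|\alpha|_F\ge1$ and $\wt(\alpha)\le d$. Let $\cI$ be the set of these $\alpha$. For $g\in\cH_{j,b}$, the operator $\partial_g$ sends parts of $r$ with different values of $|\alpha|_F$ to orthogonal polynomials. Hence $\|\partial_g\tilde r\|_2\le\|\partial_gr\|_2$. By property (iii), the polynomial $\tilde r/C$ therefore satisfies condition (I) of Lemma~\ref{lem:contraction} with $\tau=dD^{-C_1D}$. For large $C_1$ that lemma applies with $j=D$, $m=d$ and $\eta=\eps^2$. It gives $\|\cD_F(\tilde r,Q)\|_1\le C\eps^2$, which proves \eqref{eq:average}.

\paragraph{Step 5: Rotating Back.}
Let $N=\lceil\eps^{-2}\rceil$. Obtain $Q_1,\dots,Q_N$ from $Q$ by fixing the free coordinates to $N$ independent samples. By \eqref{eq:average}, the bound $\|G\|_2\le C$ and Markov's inequality, some choice of samples satisfies
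\[
\Big\|\Phi(Q)-\frac1N\sum_{i=1}^N\Phi(Q_i)\Big\|_1\le C\eps
\qquad\text{and}\qquad
\frac1N\sum_{i=1}^N\|Q_i\|_1\le C.
\]
Each $Q_i$ lies in $X\otimes V$, where $V$ is the space of real polynomials of weight at most $d$ in the coordinates outside $F$. By property (i), $\dim V\le D^{CD}$.

Put $R_i=\cU^{-1}Q_i\in X\otimes\cU^{-1}V$. Apply (ii) to $(Q,Q_1,\dots,Q_N)$, giving $X^{N+1}$ the norm $\|v_0\|+\frac1N\sum_{i\ge1}\|v_i\|$. This yields
\begin{equation}\label{eq:back}
\Big\|\Phi(Q_0)-\frac1N\sum_{i=1}^N\Phi(R_i)\Big\|_1\le C\eps
\qquad\text{and}\qquad
\frac1N\sum_{i=1}^N\|R_i\|_1\le C.
\end{equation}

\paragraph{Step 6: Removing the Auxiliary Variables.}
The $R_i$ are functions of $x$, of the adjoined Gaussians and, in the Boolean case, of $u$. They have weight at most $d$, so fixing everything except $x$ leaves polynomials of degree at most $d$ in $x$. By \eqref{eq:start} and \eqref{eq:back}, $f$ is within $C\eps$ in $L^1$ of the average of $\frac1N\sum_i\Phi(R_i)$ over the auxiliary variables. The function being averaged has $L^2$ norm at most $C$, by Fact~\ref{fact:vector}(b).

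Sample the auxiliary variables $N$ times, as in Step~5. We obtain $X$-valued polynomials $R'_1,\dots,R'_{N^2}$ of degree at most $d$ in $x$ with
\[
\Big\|f-\frac1{N^2}\sum_i\Phi(R_i')\Big\|_1\le C\eps
\qquad\text{and}\qquad
\frac1{N^2}\sum_i\|R_i'\|_2\le C.
\]
All of them lie in $X\otimes V'$ for a single space $V'$ of real polynomials of degree at most $d$, with $1\in V'$ and $\dim V'\le1+N\dim V$. Let $1,q_1,\dots,q_k$ be an orthonormal basis of $V'$. Then
\[
k\le D^{CD}=\exp(O_d(\eps^{-1}\log^2(1/\eps))).
\]
Write $R_i'=L_i(q)$ with $L_i$ affine, and let $\Psi=N^{-2}\sum_i\Phi\circ L_i$. For $t\in\R^k$,
\[
\|L_i(t)-L_i(0)\|=\|\E[\ip{t}{q}R_i']\|\le|t|\,\|R_i'\|_2.
\]
So $\Psi$ is convex and $C$-Lipschitz. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $w(T)=1$. The polynomials $p-\E p$ form a bounded subset of a finite-dimensional space, so $P=(p-\E p)_{p\in T}$ is a polynomial with values in $\ell_\infty(T)$. Apply Theorem~\ref{thm:junta} to $P$ and $\Phi(v)=\sup_{p\in T}(v_p+\E p)$. Since $\Psi$ is convex and $C$-Lipschitz, we can write $\Psi(t)=\sup_v(\ip vt+c_v)$, where $v$ ranges over a subset of the ball of radius $C$ and $c_v\le\Psi(0)$.

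Partition this subset into $M\le(C\sqrt k/\eps)^k$ parts of diameter at most $\eps/\sqrt k$. For the $i$-th part, pick an element $v_i$ and let $c_i$ be the supremum of $c_v$ over the part. The polynomials $g_i=\ip{v_i}{q}+c_i$ satisfy $|\Psi(q)-\max_ig_i|\le\eps|q|/\sqrt k$ pointwise, and $\E|q|\le\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Take $\Phi$ to be the norm in Theorem~\ref{thm:junta}, and note that $w\le2\E\|P\|$. The average of the functions $\|L_i(q)\|$ is the norm of $R=(L_i(q))_i$ in a normalized $\ell_1$-sum of copies of $X$. The values of $R$ span a space of dimension at most $k+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Apply Theorem~\ref{thm:main} with error $\eps^2$, and let $L_\theta=\{x:\max_ig_i(x)\le\theta\}$. Then
\[
\int_\R\Pr[x\in K_\theta\triangle L_\theta]\,d\theta=\E\Big|\sup_{p\in T}p-\max_ig_i\Big|\le\eps^2w(T),
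\]
and Markov's inequality finishes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $x$ is Gaussian. Let $Z=\max_{1\le i\le n}x_i$, and let $\mu=(1+o(1))\sqrt{2\ln n}$ be the median of $Z$.

\subsection{Shifted Subfamilies Do Not Suffice}

\begin{example}\label{ex:shifts}
Let $T=\{x_0x_i/\mu:1\le i\le n\}$. Then $w(T)=\Theta(1)$, and $\sup_{p\in T}p$ converges to $|x_0|$ in $L^1$. If $S\subseteq T$ has size $n^{o(1)}$, then $\E\max_{p\in S}|p|=o(1)$. So for any constants $c_p$, the function $\max_{p\in S}(p+c_p)$ is within $o(1)$ of a constant, and it has error $\Omega(1)$.
\end{example}

\subsection{Lower Bounds on the Size}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$. There is an absolute constant $c_0>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] Let $q_1,\dots,q_k$ have degree at most $d$ and $L^2$ norm at most $1$, and let $\Psi$ be $K$-Lipschitz. If $\E|Z-\Psi(q)|\le c_0/\sqrt{\ln n}$, then $kK^2\ge c\sqrt n/\ln^2n$.
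\item[(b)] If $L$ is an intersection of $M$ degree-$d$ polynomial threshold functions and $\Pr[x\in L\triangle\{Z\le\mu\}]\le c_0$, then $M\ge n^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi=\tanh(\sqrt{2\ln n}\,(Z-\mu))$. Since $\sqrt{2\ln n}\,(Z-\mu)$ converges in law to a shifted Gumbel variable,
\begin{equation}\label{eq:gumbel}
\Cov(\phi,Z)=\Omega(1/\sqrt{\ln n})
\qquad\text{and}\qquad
|\Cov(\phi,1_{Z\le\mu})|=\Omega(1).
\end{equation}
We use the Gaussian covariance identity $\Cov(\phi,G)=\int_0^1\E\ip{\nabla\phi(x^\rho)}{\nabla G(x)}\,d\rho$, where $x^\rho$ is a $\rho$-correlated copy of $x$. The vector $\nabla\phi(x^\rho)$ has length at most $\sqrt{2\ln n}$ and is supported on the index $I$ of the largest coordinate of $x^\rho$. This index is uniform on $[n]$. By Cauchy--Schwarz and hypercontractivity,
\[
\E(\partial_Iq_j(x))^2\le n^{-1/2}\sum_i\|\partial_iq_j\|_4^2\le Cn^{-1/2}.
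\]
Therefore, for any $q_j$ and any $K$-Lipschitz $\Psi$ as in (a),
\begin{equation}\label{eq:cov}
|\Cov(\phi,\Psi(q))|\le CK\sqrt{k\ln n}\;n^{-1/4}.
\end{equation}
As $|\phi|\le1$, part (a) follows from \eqref{eq:gumbel} and \eqref{eq:cov}.

For (b), write $L=\{q_1\le0,\dots,q_M\le0\}$ with $\|q_j\|_2=1$, and let $\Psi(t)=\min\{1,(-\max_jt_j)_+/\delta\}$. The Carbery--Wright inequality \cite{CW01} says that $\Pr[|q_j|\le\delta]\le C\delta^{1/d}$. Hence $\|\Psi(q)-1_L\|_1\le c_0$ for $\delta=(c/M)^d$. Now \eqref{eq:gumbel} and \eqref{eq:cov} give $M^{d+1/2}\ge cn^{1/4}/\sqrt{\ln n}$.
\end{proof}

The family $T=\{x_1,\dots,x_n\}$ has width $\Theta(\sqrt{\ln n})$. Take $n=\lfloor e^{c'/\eps}\rfloor$ for a small absolute constant $c'$. Part (a) shows that Theorem~\ref{thm:junta} requires $k\ge\exp(\Omega(1/\eps))$. Moreover, an approximator with $L^1$ error $\eps\,w(T)=O(c'/\sqrt{\ln n})$ has nearly the same sublevel set at $\mu$ as $Z$ does. So part (b) shows that Theorem~\ref{thm:main} requires $M\ge\exp(\Omega_d(1/\eps))$.

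Finally, the exceptional thresholds in Corollary~\ref{cor:sets} cannot be removed, even when every single constraint is ``narrow.''

\begin{example}\label{ex:quadrics}
For $1\le i\le n$ let $p_i=x_0+x_i/\mu-x_0x_i/\mu$. Each $p_i$ has mean zero and variance $1+o(1)$, and the family has width $O(1)$. Each constraint $p_i\le1$ excludes a constant fraction of Gaussian space. Since
\[
1-p_i=(1-x_0)(1-x_i/\mu),
\]
the section of $K_1=\{p_i\le1\text{ for all }i\}$ at any $x_0<1$ is $\{Z\le\mu\}$. If $L$ is within $c_0/2$ of $K_1$, then some section of $L$ at $x_0<1$ is within $c_0$ of $\{Z\le\mu\}$. By Theorem~\ref{thm:lower}(b), for every fixed $d$ such an $L$ needs $n^{\Omega_d(1)}$ constraints of degree $d$.
\end{example}

\begin{thebibliography}{DFKO07}
\small

\bibitem[BMM26]{BMM26} W.~Bednorz, R.~Martynek, and R.~Meller. Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558, 2026.

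\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem[CCF02]{CCF02} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[DNOS24]{DNOS24} A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem[DS14]{DS14} A.~De and R.~A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{STOC}, 2014.

\bibitem[dlPG99]{dlPG99} V.~H. de~la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[DFKO07]{DFKO07} I.~Dinur, E.~Friedgut, G.~Kindler, and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.}, 160, 2007.

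\bibitem[FKV17]{FKV17} V.~Feldman, P.~Kothari, and J.~Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In \emph{ALT}, 2017.

\bibitem[FV16]{FV16} V.~Feldman and J.~Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM J. Comput.}, 45, 2016.

\bibitem[Fri98]{Fri98} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.

\bibitem[GMR13]{GMR13} P.~Gopalan, R.~Meka, and O.~Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Comput. Complexity}, 22, 2013.

\bibitem[Kan17]{Kan17} D.~M. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Ann. Probab.}, 45, 2017.

\bibitem[KW92]{KW92} S.~Kwapie\'n and W.~A. Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.

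\bibitem[LWZ21]{LWZ21} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. \emph{J. ACM}, 68, 2021.

\bibitem[MOO10]{MOO10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.

\bibitem[Nad26]{Nad26} S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

\bibitem[NP12]{NP12} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Tal92]{Tal92} M.~Talagrand. Sudakov-type minoration for Gaussian chaos processes. \emph{Israel J. Math.}, 79, 1992.

\end{thebibliography}

\end{document}
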